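\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\W{\mathcal{W}}
\def\Q{\mathcal{Q}}
\def\F{\mathcal{F}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\CC{\mathcal{C}}
\def\GG{\mathfrak{G}}
\def\Ot{\widetilde{O}}
\def\Rh{\widehat{R}}
\def\Pb{\bar{P}}
\DeclareMathOperator{\MD}{MD}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Dimension-Free Rates for Minimax Excess Risk Optimization\\ over Infinitely Many Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
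\maketitle

\begin{abstract}
Minimax excess risk optimization (MERO) seeks one model that is close to optimal on every distribution in a family. For finite families, \citet{zhang23} obtained the same dimension-free rate as for distributionally robust optimization (DRO). We determine the dimension-free minimax rate, up to logarithms, for arbitrary families of bounded reweightings, in terms of the sample size $n$ and the Gaussian complexity $r$ of the weights. For convex losses the rate is $r$. The reason is a new limit theorem: the \emph{optimal values} of all the reweighted problems converge uniformly at rate $\Ot(r)$, although the risks need not converge uniformly and the empirical minimizers may overfit. If only the risks are convex, which suffices for finite families, the rate is $r+r^{1/3}n^{-1/6}$, while DRO still attains $\Ot(r)$. Thus, for weights from a kernel ball, the optimal rate of MERO is $n^{-1/2}$ for convex losses and $n^{-1/3}$ for convex risks. Discretizing the family and applying the known bounds gives $n^{-1/4}$.
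\end{abstract}

\section{Introduction}
A model is often deployed on a population that differs from the one that produced its training data. DRO guards against this by minimizing the largest risk over a family of possible test distributions. Since the largest risk may only reflect the largest noise, \citet{agarwal22} proposed to minimize the largest \emph{excess} risk instead. This objective contains the unknown minimal risk of every distribution. \citet{zhang23}, who named the problem MERO, showed that these unknown values cost almost nothing when there are $m$ distributions with convex risks. Running stochastic mirror descent (SMD) once per distribution, they reach error $\Ot(\sqrt{(\log m)/n})$ with $n$ samples from each, in any dimension.\footnote{$\Ot$ and $\widetilde\Theta$ hide constants and polylogarithmic factors in $n$.}

The shifts that one wants to guard against rarely form a short list. Typical families are all smooth changes of the covariate density, or all subpopulations described by a small network. We therefore consider sources $P_1,\ldots,P_m$ on a space $\mathcal Z$, each with a known class $\Q_i$ of weight functions $q:\mathcal Z\to[0,1]$. Every \emph{target} $a=(i,q)$, with $q\in\Q_i$, has a risk and a minimal risk
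\[
R_a(w)=\E_{z\sim P_i}\big[q(z)\,\ell(w;z)\big],\qquad R_a^*=\min_{w\in\W}R_a(w),
\]
and the problem is
\begin{equation}\label{eq:mero}
\min_{w\in\W}\ \Big\{\Phi(w)=\sup_a\big[R_a(w)-R_a^*\big]\Big\}.
\end{equation}
The case $\Q_i=\{1\}$ is that of \citet{zhang23}. The case $m=1$, with $q$ a bounded likelihood ratio divided by its bound, is that of \citet{agarwal22}. They analyze finite classes, and name the statistical scaling with the size of the weight class as a direction for future work.

Two standard approaches to (\ref{eq:mero}) fall short. Uniform convergence over models needs a sample size that grows with the dimension, even for one convex problem \citep{shalev09,feldman16}. Discretizing the weights is dimension-free but loses a square root. If the weights have Gaussian complexity $r$, a $\gamma$-net has log-cardinality $O(nr^2/\gamma^2)$. The finite-family bound then gives $\gamma+r/\gamma$, which is at best of order $\sqrt r$. Ordinary chaining does not repair this, because nearby weights can have distant minimizers.

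We first show that for convex losses there is no loss at all. The minimal empirical risks converge to the $R_a^*$, uniformly over all targets, at the dimension-free rate $\Ot(r)$. The proof chains along \emph{conditional means} of the empirical minimizer, and uses convexity to bound the variance of each link by its mean. We combine this with a stochastic approximation method, in which SMD plays against a tree of exponential weights, and solve (\ref{eq:mero}) with error $\Ot(r)$.

We then return to the assumption of \citet{zhang23}, under which only the risks are convex. Here the equivalence of MERO and DRO breaks down. DRO still has error $\Ot(r)$, but no method for MERO can guarantee better than $r+r^{1/3}n^{-1/6}$. We attain this rate by enumerating runs of SMD that are interrupted by a few perceptron steps. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
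\toprule
 & MERO by discretization & MERO (this paper) & DRO (this paper)\\
\midrule
Convex losses & $\Ot(\sqrt r)$ & $\widetilde\Theta(r)$ & $\Ot(r)$\\
Convex risks & $\Ot(\sqrt r)$ & $\widetilde\Theta(r+r^{1/3}n^{-1/6})$ & $\Ot(r)$\\
\bottomrule
\end{tabular}
\caption{Worst-case error over all dimensions and all families of Gaussian complexity at most $r\in[n^{-1/2},1]$. The number of sources, the size of the domain and the gradient bound are constants.}\label{tab}
\end{table}

\section{Related Work}
The bounds of \citet{agarwal22} depend on $\log|\Q|$ and on a covering number of the model class. Later work on finitely many groups includes statistical guarantees \citep{mo24}, a reformulation for the squared loss \citep{hastings24}, and finite-sum algorithms \citep{yu24}. For infinite classes of groups, \citet{okoroafor26} obtains optimal rates in the related problem of multi-group classification, when both groups and models have finite VC dimension. Whenever the loss class itself has Rademacher complexity $O(n^{-1/2})$, as for generalized linear models, the rate $r$ follows from uniform convergence. Our subject is general stochastic convex optimization, where that argument is unavailable and empirical MERO can fail even for one target. Minimax regret over Wasserstein balls is studied by \citet{fiechtner25} and \citet{nietert26}, and dimension-free DRO over divergence balls by \citet{levy20}.

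Our proofs borrow several ideas. \citet{carmon23} used the non-negativity of Bregman divergences, and a truncated linearization, to show that empirical risk minimization in dimension $d$ needs $\Ot(d/\epsilon+1/\epsilon^2)$ samples. We use both devices inside a chain. Chaining with information in place of cardinality follows \citet{asadi18}. Lemma~\ref{lem:pin} is a version, for mirror descent geometries, of the pinning lemmas of \citet{raghavendra12} and \citet{eldan20}. Exponential weights on a tree of nets appear in \citet{cesa17}; we clip the updates to suit the hybrid model of \citet{lazaric09}. The enumeration in Section~\ref{sec:risk} is related to sample compression \citep{littlestone86} and to the experts of \citet{bendavid09}. The main lower bound uses the bumps of \citet{feldman16}.

\section{Stochastic Approximation of MERO with Convex Losses}
We fix the setting and then present a two-stage method, whose second stage also serves in Section~\ref{sec:risk}.

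\subsection{Preliminaries}
We write $Pf=\E_{z\sim P}f(z)$ and $\ell(w)=\ell(w;\cdot)$. For a sample $S$, $P_S$ is the empirical measure and $\|f\|_S^2=P_Sf^2$. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line. All suprema are assumed measurable.

\begin{ass}\label{a:dom}
$\W$ is a compact convex subset of a finite-dimensional normed space. It has a $1$-strongly convex distance-generating function, with minimizer $o$ and Bregman distance $B$, such that $B(w,o)\le D^2$ on $\W$.
\end{ass}
\begin{ass}\label{a:bdd}
For all $w$ and $z$, $0\le\ell(w;z)\le1$ and $\|\nabla\ell(w;z)\|_*\le G$.
\end{ass}
\begin{ass}[Convex risks]\label{a:risk}
For every target $a=(i,q)$, $R_a$ is convex and $P_i[q\nabla\ell(w)]$ is a subgradient of $R_a$ at $w$.
\end{ass}
\begin{ass}[Convex losses]\label{a:loss}
For every $z$, $\ell(\cdot;z)$ is convex and $\nabla\ell(w;z)$ is a subgradient at $w$.
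\end{ass}
The first three are the assumptions of \citet{zhang23}. The fourth implies the third. No smoothness is needed.

The mirror step $\MD(w,g)=\argmin_{u\in\W}\{\langle g,u\rangle+B(u,w)\}$ satisfies \citep[Lemma 2.1]{nemirovski09}
\begin{equation}\label{eq:md}
B(v,\MD(w,g))\le B(v,w)-\langle g,w-v\rangle+\tfrac12\|g\|_*^2\qquad\forall v\in\W.
\end{equation}
Hence, if $\|g_t\|_*\le G$, $w_1=o$ and $w_{t+1}=\MD(w_t,\frac DG\sqrt{2/n}\,g_t)$, then
\begin{equation}\label{eq:regret}
\sum_{t\le T}\langle g_t,w_t-v\rangle\le DG\sqrt{2n}\qquad\forall v\in\W,\ T\le n.
\end{equation}

We measure the size of the family by its Gaussian complexity. For $S=(z_1,\ldots,z_n)$ and independent standard Gaussians $\zeta_t$, let
\[
\GG(\Q;S)=\frac1n\,\E_\zeta\sup_{q\in\Q}\Big|\sum_{t=1}^n\zeta_tq(z_t)\Big|,\qquad
\GG_n=\max_{i\in[m]}\E_{S\sim P_i^n}\,\GG(\Q_i;S).
\]
For example, $\GG_n=O(n^{-1/2})$ for a ball of a bounded kernel, clipped to $[0,1]$ \citep{bartlett02}. In the upper bounds, $n\ge16$, $\delta\in(0,1)$, and the algorithm is given a number $r$ with
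\begin{equation}\label{eq:r}
\GG_n+\sqrt{\frac{\ln(mn/\delta)}n}\le r\le1.
\end{equation}
The error of a model is $\epsilon_\Phi(w)=\Phi(w)-\min_\W\Phi$.

\subsection{A Two-Stage Approach for Infinitely Many Distributions}

\paragraph{Stage 1: Estimating all minimal risks.} We draw $S_i\sim P_i^n$ for each source and set
\begin{equation}\label{eq:est}
\Rh_a=\min_{v\in\M_i}P_{S_i}[q\,\ell(v)]\quad\text{for }a=(i,q),\qquad \Delta=\sup_a|\Rh_a-R_a^*|.
\end{equation}
Here $\M_i\subseteq\W$ is a set of reference models. In this section $\M_i=\W$.

\begin{thm}\label{thm:value}
Under Assumptions~\ref{a:dom}, \ref{a:bdd} and \ref{a:loss}, with $\M_i=\W$, every source $i$ satisfies
\begin{equation}\label{eq:value}
\E\sup_{q\in\Q_i}\Big|\min_{v\in\W}P_{S_i}[q\ell(v)]-\min_{v\in\W}P_i[q\ell(v)]\Big|\le C\Big(\GG_n+\frac{1+DG}{\sqrt n}\Big)\ln n.
\end{equation}
Moreover, $\Delta\le C(r+DG/\sqrt n)\ln n$ with probability at least $1-\delta$.
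\end{thm}

\begin{remark}
The two minima in (\ref{eq:value}) cannot be replaced by a supremum over $v$ of the difference. That supremum can be of constant order in high dimension even for $\Q_i=\{1\}$, and so can the excess risk of an empirical minimizer \citep{shalev09,feldman16}. The algorithm keeps the values and discards the minimizers.
\end{remark}

\paragraph{Stage 2: SMD against a tree of weights.} Let $J=\lceil\log_2(1/r)\rceil$. For $0\le j\le J$, let $\N_{i,j}$ be a maximal subset of $\Q_i$ whose pairwise distances in $\|\cdot\|_{S_i}$ exceed $2^{-j}$. The nodes at level $j$ are the triples $(i,j,q)$ with $q\in\N_{i,j}$. For $j\ge1$, the parent of such a node is a nearest element of $\N_{i,j-1}$. Each $\N_{i,0}$ is a singleton, and these $m$ nodes are attached to a root at level $-1$. We delete nodes with no descendant at level $J$, and identify the leaves with targets.

In round $t$, each node $c$ has a weight $p_t(c)$, and the weights of siblings sum to one. Let $\pi_t(a)$ be the product of the weights on the path to the leaf $a$. Given fresh samples $z_t^{(i)}\sim P_i$, the payoffs of a leaf $a=(i,q)$ and of an internal node $u$ are
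\begin{equation}\label{eq:payoff}
X_t(a)=q(z_t^{(i)})\,\ell(w_t;z_t^{(i)})-\Rh_a,\qquad X_t(u)=\sum_{c\text{ child of }u}p_t(c)X_t(c).
\end{equation}
For a child $c$ of a node $u$ at level $j$, we update
\begin{equation}\label{eq:p}
p_{t+1}(c)\propto p_t(c)\exp\Big(\clip\big(\eta_j[X_t(c)-X_t(u)]\big)\Big),\qquad\eta_j=4^jr,
\end{equation}
where $\clip$ is the projection onto $[-1,1]$. The model is updated by
\begin{equation}\label{eq:w}
w_{t+1}=\MD\Big(w_t,\frac DG\sqrt{\frac2n}\,g_t\Big),\qquad g_t=\sum_{\text{leaves }a=(i,q)}\pi_t(a)\,q(z_t^{(i)})\nabla\ell(w_t;z_t^{(i)}).
\end{equation}

\begin{algorithm}[t]
\caption{Two-stage MERO over an arbitrary family}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $S_i\sim P_i^n$ for each $i$, build the tree, and compute $\Rh_a$ in (\ref{eq:est}) for each leaf
\STATE Set $w_1=o$, and let $p_1$ be uniform on each set of siblings
\FOR{$t=1$ to $n$}
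\STATE Draw $z_t^{(i)}\sim P_i$ for each $i$, and compute the payoffs (\ref{eq:payoff})
\STATE Update the weights by (\ref{eq:p}) and the model by (\ref{eq:w})
\ENDFOR
\RETURN $\bar w=\frac1n\sum_{t=1}^nw_t$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:game}
Under Assumptions~\ref{a:dom}, \ref{a:bdd} and \ref{a:risk}, for any reference sets chosen before Stage 2, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\[
\epsilon_\Phi(\bar w)\le2\Delta+Cr\ln n+CDG\sqrt{\frac{\ln(3/\delta)}n}.
\]
If all $\Rh_a$ are set to zero, the same bound without $2\Delta$ holds for the DRO objective $\sup_aR_a(w)$.
\end{thm}

Theorems~\ref{thm:value} and \ref{thm:game} together give our first main result.

\begin{cor}\label{cor:loss}
Under Assumptions~\ref{a:dom}, \ref{a:bdd} and \ref{a:loss}, Algorithm~\ref{alg} with $\M_i=\W$ uses $2n$ samples per source, and with probability at least $1-2\delta$,
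\[
\epsilon_\Phi(\bar w)\le Cr\ln n+\frac{CDG}{\sqrt n}\Big(\ln n+\sqrt{\ln(3/\delta)}\Big).
\]
\end{cor}

\begin{remark}
Problem (\ref{eq:mero}) weights each target by its mass $P_iq$. Suppose that the masses are unknown but at least $\alpha$, and that we want the excess risks under the normalized distributions. With one more sample $S'_i$, replace $q$ by $\alpha q/\max\{\alpha,P_{S_i'}q\}$. This does not increase $\GG_n$. By Lemma~\ref{lem:std}(b) below, with probability at least $1-\delta$ every new excess risk, divided by $\alpha$, is within $Cr/\alpha$ of the normalized one. So our upper bounds carry over after division by $\alpha$.
\end{remark}

\section{Stochastic Approximation of MERO with Convex Risks}\label{sec:risk}
We now drop Assumption~\ref{a:loss}. Convex risks with non-convex losses arise, for instance, when a convex loss is corrected for label noise \citep{natarajan13}. Theorem~\ref{thm:game} still applies, but a minimum over all of $\W$ may fit the noise. We need a small reference set that contains a good model for every target.

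\subsection{Reference Models from Corrected Runs of SMD}
Fix an integer $1\le k\le n/2$, and put
\[
H=4k\ln n+\ln\frac{8m}\delta,\qquad\eta=\frac D{G\sqrt{nH}},\qquad\tau=\frac{6DG}{\sqrt k}.
\]
For source $i$, we draw three more samples of size $n$: a sample $U_i$, a \emph{stream} $z_1,\ldots,z_n$, and a \emph{pool} $z_1',\ldots,z_n'$. Using only $U_i$, we choose $\CC_i\subseteq\Q_i$ with $|\CC_i|\le e^k$. Let $\gamma$ be the largest, over $i$, of the covering radii of $\CC_i$ in $(\Q_i,\|\cdot\|_{U_i})$.

A \emph{script} consists of a weight $\bar q\in\CC_i$ and a list of at most $k$ corrections $(t,j,s)\in[n]\times[n]\times\{\pm1\}$. It is executed from $v=o$, and round $t=1,\ldots,n$ has two steps.
\begin{enumerate}
\item For each correction $(t,j,s)$ of this round, in the listed order, set $v\leftarrow\MD\big(v,\,s\tau G^{-2}\nabla\ell(v;z_j')\big)$. Call the resulting point $v_t$.
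\item Set $v\leftarrow\MD\big(v_t,\,\eta\,\bar q(z_t)\nabla\ell(v_t;z_t)\big)$.
\end{enumerate}
We let $\M_i$ consist of all the points $v_t$ of all the scripts.

\begin{thm}\label{thm:risk}
Under Assumptions~\ref{a:dom}, \ref{a:bdd} and \ref{a:risk}, these reference sets satisfy, with probability at least $1-\delta$,
\[
\Delta\le C(1+DG)\Big(r+\frac\gamma{\sqrt k}+\sqrt{\frac{k\ln n}n}\Big).
\]
\end{thm}

\begin{cor}\label{cor:risk}
Under the same assumptions, with $k=\lceil(rn)^{2/3}\rceil$ and suitable $\CC_i$, Algorithm~\ref{alg} uses $5n$ samples per source in total, and with probability at least $1-3\delta$,
\[
\epsilon_\Phi(\bar w)\le C(1+DG)\big(r+r^{1/3}n^{-1/6}\big)\ln n.
\]
\end{cor}

\begin{remark}
For $\Q_i=\{1\}$ we may take $k=1$ and $\gamma=0$. Theorems~\ref{thm:game} and \ref{thm:risk} then recover the rate $\Ot(\sqrt{(\log m)/n})$ of \citet{zhang23}.
\end{remark}

\subsection{Matching Lower Bounds}
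Both corollaries are optimal up to logarithms when $DG$ is constant.

\begin{thm}\label{thm:lower}
Let $m=1$ and $n^{-1/2}\le r\le1$. In each of the two cases below, there are a Euclidean domain, a loss, a weight class and a finite set of possible sources, all satisfying $\GG_n\le r$ and Assumptions~\ref{a:dom} and \ref{a:bdd} with $D^2\le2$ and $G\le1$, for which the following holds. For every estimator $\hat w$ based on $n$ samples, one of the sources makes the stated event have probability at least $3/8$.
\begin{enumerate}
\item[(a)] Assumption~\ref{a:loss} holds, and the event is $\epsilon_\Phi(\hat w)\ge c_0r$.
\item[(b)] Assumption~\ref{a:risk} holds, and the event is $\epsilon_\Phi(\hat w)\ge c_0(r+r^{1/3}n^{-1/6})$.
\end{enumerate}
\end{thm}

\begin{remark}
In these instances all weights have the same constant mass, so they are likelihood ratios up to a common factor. For $r\ll n^{-1/4}$, part (b) and Theorem~\ref{thm:game} separate MERO from DRO on the same instances. The proof also gives the lower bound $c_0n^{-1/3}$ for the linear weights $q(z)=(1+\langle u,x\rangle)/2$ with $\|u\|_2,\|x\|_2\le1$, where $x$ is the covariate. For these weights, DRO and MERO with convex losses both have error $\Ot(n^{-1/2})$.
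\end{remark}

\section{Analysis}
We use the following standard facts. Part (a) is Sudakov's minoration \citep[Theorem 3.18]{ledoux91}. Part (b) combines symmetrization, contraction \citep[Theorem 4.12]{ledoux91} and McDiarmid's inequality, and part (c) is McDiarmid's inequality. The Rademacher complexity $\mathfrak R_n$ is defined like the expected Gaussian complexity, with random signs, and is at most $\sqrt{\pi/2}$ times it.

\begin{lem}\label{lem:std}
Let $\Q$ be a class of $[0,1]$-valued functions, and let $x\ge1$.
\begin{enumerate}
\item[(a)] If $\N\subseteq\Q$ has pairwise distances greater than $\gamma$ in $\|\cdot\|_S$, then $\ln|\N|\le C|S|\,\GG(\Q;S)^2/\gamma^2$.
\item[(b)] Let $\mathcal H$ be a class of functions bounded by $b$, and let $\psi(\cdot,z)$ be $\lambda$-Lipschitz with $\psi(0,z)=0$. With probability at least $1-e^{-x}$ over $S\sim P^n$,
\[
\sup_{f\in\mathcal H}\big|(P-P_S)\,\psi(f(\cdot),\cdot)\big|\le C\lambda\big(\mathfrak R_n(\mathcal H)+b\sqrt{x/n}\big).
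\]
\item[(c)] With probability at least $1-e^{-x}$ over $S\sim P^n$, $\GG(\Q;S)\le\E\,\GG(\Q;S)+\sqrt{x/n}$.
\end{enumerate}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:value}}
Changing one point of $S_i$ changes the supremum in (\ref{eq:value}) by at most $1/n$. The second claim therefore follows from the first, by McDiarmid's inequality and a union bound over $i$. We prove (\ref{eq:value}) and drop the index $i$. We add the zero function to $\Q$, which does not change its complexity, and write $V_\mu(q)=\min_{v\in\W}\mu[q\ell(v)]$.

\subsubsection{Symmetrization}
Let $S=(z_t)$ and $S'=(z_t')$ be independent samples of size $n$. For fixed $q$,
\begin{equation}\label{eq:bias}
0\le V_P(q)-\E V_{P_{S'}}(q)\le DG\sqrt{2/n}.
\end{equation}
The first inequality is Jensen's. For the second, run SMD on the losses $q(z_t')\ell(\cdot;z_t')$. By convexity and (\ref{eq:regret}), its average loss is at most $V_{P_{S'}}(q)+DG\sqrt{2/n}$. The expectation of this average is at least $V_P(q)$.

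Let $\Pb=(P_S+P_{S'})/2$. Since $2V_{\Pb}\ge V_{P_S}+V_{P_{S'}}$, we have $V_{P_{S'}}-V_{P_S}\le2(V_{\Pb}-V_{P_S})$, and likewise with $S$ and $S'$ exchanged. The suprema of both right sides over $q$ are non-negative, because $0\in\Q$. With (\ref{eq:bias}) and Jensen's inequality,
\begin{equation}\label{eq:sym}
\E\sup_q|V_{P_S}(q)-V_P(q)|\le DG\sqrt{2/n}+4\,\E\sup_q\big[V_{\Pb}(q)-V_{P_S}(q)\big].
\end{equation}

Fix the $2n$ points, regard functions as vectors in $\mathbb R^{2n}$, and let $\|f\|_{\Pb}^2=\Pb f^2$. Swapping each pair $(z_t,z_t')$ according to a uniform $\sigma\in\{\pm1\}^n$ preserves the joint law of the samples, and replaces $P_S$ by
\[
P_\sigma=\Pb+N_\sigma,\qquad N_\sigma f=\frac1{2n}\sum_{t=1}^n\sigma_t\big(f(z_t)-f(z_t')\big).
\]
From now on, $\E$ refers to $\sigma$. We pass to the closure of $\Q$ in $\mathbb R^{2n}$. Let $q=q(\sigma)$ maximize $V_{\Pb}-V_{P_\sigma}$, and let $v=v(\sigma)$ minimize $P_\sigma[q\ell(\cdot)]$. For a large absolute constant $C_0\ge2$, put
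\[
\Gamma=\E\big[V_{\Pb}(q)-P_\sigma[q\ell(v)]\big],\qquad\rho=C_0\Big(\GG(\Q;S\cup S')+\frac{1+DG}{\sqrt n}\Big).
\]
The mean of $\GG(\Q;S\cup S')$ over the samples is at most $\GG_n$. By (\ref{eq:sym}), it suffices to prove $\Gamma\le C\rho\ln n$. Since $\Gamma\le1$, we may assume $\rho<1$.

\subsubsection{A Chain of Conditional Means}
For a partition $\F$ of $\{\pm1\}^n$, let $\Ent(\F)$ be the Shannon entropy, in nats, of the cell that contains $\sigma$. The next two lemmas are proved in the appendix.

\begin{lem}\label{lem:ent}
If $f=f(\sigma)\in\mathbb R^{2n}$ is $\F$-measurable, then $|\E N_\sigma f|\le\sqrt{2\Ent(\F)\,\E\|f\|_{\Pb}^2/n}$.
\end{lem}

\begin{lem}\label{lem:pin}
Let $s(\F)=\E\max_{\|g\|_*\le G}\Var(\langle g,v\rangle\mid\F)$. For every partition $\F$ and integer $T\ge1$, there is a refinement $\F'$ with $\Ent(\F')\le\Ent(\F)+3T$ and $s(\F')\le3D^2G^2/T$.
\end{lem}

Let $K=\lceil\log_2n\rceil$ and $\omega_j=n\rho^22^{-j}$. Starting from the trivial partition, we build $\F_0,\ldots,\F_{K-1}$ in turn. By Lemma~\ref{lem:std}(a), $\Q$ has a $\sqrt{\omega_j}$-net of log-cardinality at most $2^j$ if $C_0$ is large. To get $\F_j$, we refine the previous partition by the net point nearest to $q$, and then apply Lemma~\ref{lem:pin} with $T=2^j$. This adds at most $4\cdot2^j$ to the entropy. Finally, $\F_K$ is the partition into singletons.

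Put $q_j=\E[q\mid\F_j]\in[0,1]^{2n}$ and $v_j=\E[v\mid\F_j]\in\W$. Conditional expectations are orthogonal projections. Hence, for $0\le j\le l\le K$,
\begin{equation}\label{eq:chain}
\Ent(\F_j)\le8\cdot2^j,\qquad\E\|q_l-q_j\|_{\Pb}^2\le\omega_j,\qquad\E\langle g,v_l-v_j\rangle^2\le\omega_j,
\end{equation}
where $g$ is any $\F_j$-measurable vector with $\|g\|_*\le G$. Also $q_K=q$ and $v_K=v$.

\subsubsection{Bounding the Variance of a Link by Convexity}
Define the mean excess risk $\alpha_j=\E\big[\Pb[q\ell(v_j)]-V_{\Pb}(q)\big]\ge0$. For $j\le l$, define
\[
\xi_{j,l}=\ell(v_l)-\ell(v_j),\qquad L_{j,l}=\langle\nabla\ell(v_j),v_l-v_j\rangle.
\]
Convexity of the losses gives $L_{j,l}\le\xi_{j,l}\le1$ at each of the $2n$ points. We have $\E[L_{j,l}\mid\F_j]=0$, and $\E\|L_{j,l}\|_{\Pb}^2\le\omega_j$ by (\ref{eq:chain}). By Cauchy--Schwarz,
\begin{equation}\label{eq:lin}
\big|\E\Pb[qL_{j,l}]\big|=\big|\E\Pb[(q-q_j)L_{j,l}]\big|\le\omega_j.
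\end{equation}
Since $\E\Pb[q\xi_{j,l}]=\alpha_l-\alpha_j$, it follows that
\begin{equation}\label{eq:breg}
0\le\E\Pb\big[q(\xi_{j,l}-L_{j,l})\big]\le\alpha_l-\alpha_j+\omega_j.
\end{equation}
In particular, $\alpha_j\le\alpha_l+\omega_j$. For numbers $L\le\xi\le1$ we have $\xi^2-L^2=(\xi-L)(\xi+L)\le2(\xi-L)$. Therefore
\begin{equation}\label{eq:var}
\E\Pb[q\,\xi_{j,l}^2]\le2\alpha_l+3\omega_j.
\end{equation}

\subsubsection{Summing the Links}
Let $I=\lceil\log_2(n\rho)\rceil$. As $1\le n\rho<n$, we have $0\le I\le K$, $2^I\le2n\rho$ and $\omega_I\le\rho$. Beyond level $I$ we replace the loss by its truncated tangent
\[
\tilde\ell(u)=\max\big\{0,\ \ell(v_I)+\langle\nabla\ell(v_I),u-v_I\rangle\big\}.
\]
It satisfies $0\le\tilde\ell(u)\le\ell(u)\le1$ on $\W$, and $\tilde\ell(v_I)=\ell(v_I)$. Define the $\F_j$-measurable vectors
\[
F_j=q_j\,\ell(v_j)\quad(j\le I),\qquad F_j=q_j\,\tilde\ell(v_j)\quad(j\ge I).
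\]

For $j<I$, we have $F_{j+1}-F_j=(q_{j+1}-q_j)\ell(v_j)+q_{j+1}\xi_{j,j+1}$. The vector $\xi_{j,j+1}$ is $\F_{j+1}$-measurable and $q_{j+1}^2\le q_{j+1}$. By (\ref{eq:var}) and $\alpha_{j+1}\le\alpha_I+\omega_j/2$,
\[
\E\|q_{j+1}\xi_{j,j+1}\|_{\Pb}^2\le\E\Pb[q\,\xi_{j,j+1}^2]\le2\alpha_I+4\omega_j.
\]
Thus $\E\|F_{j+1}-F_j\|_{\Pb}^2\le4\alpha_I+10\omega_j$. Lemma~\ref{lem:ent}, with $\Ent(\F_{j+1})\le16\cdot2^j$, gives
\[
|\E N_\sigma(F_{j+1}-F_j)|\le\sqrt{128\cdot2^j\alpha_I/n}+18\rho.
\]

For $j\ge I$, we have $|F_{j+1}-F_j|\le|q_{j+1}-q_j|+|\langle\nabla\ell(v_I),v_{j+1}-v_j\rangle|$ pointwise. By (\ref{eq:chain}), $\E\|F_{j+1}-F_j\|_{\Pb}^2\le4\omega_j$, so this link contributes at most $18\rho$. Finally, $|\E N_\sigma F_0|\le4/\sqrt n\le2\rho$. Summing the geometric series and using $2^I\le2n\rho$,
\[
|\E N_\sigma F_K|\le40\sqrt{\rho\,\alpha_I}+(18K+2)\rho.
\]

Pointwise, $q\ell(v)\ge F_K\ge q\,(\ell(v_I)+L_{I,K})$. Using (\ref{eq:lin}),
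\[
\E P_\sigma[q\ell(v)]\ge\E\Pb F_K+\E N_\sigma F_K\ge\E V_{\Pb}(q)+\alpha_I-\omega_I-|\E N_\sigma F_K|.
\]
The unknown $\alpha_I$ now enters with a favorable sign:
\[
\Gamma\le\big(40\sqrt{\rho\,\alpha_I}-\alpha_I\big)+(18K+3)\rho\le(18K+403)\rho.
\]
This proves (\ref{eq:value}).\qed

\subsection{Proof of Theorem~\ref{thm:game}}
Let $h(y)=y^2$ for $|y|\le1$, and $h(y)=2|y|-1$ otherwise. This function is even, convex and $2$-Lipschitz, and
\begin{equation}\label{eq:huber}
\max\{\clip(y)^2,\ |y-\clip(y)|\}\le h(y)\le y^2.
\end{equation}
By Lemma~\ref{lem:std}(b,c), (\ref{eq:r}) and a union bound, the following hold with probability at least $1-\delta/3$, for all $i$, all $0\le j<J$ and all $q,q'\in\Q_i$:
\begin{gather}
\GG(\Q_i;S_i)\le Cr,\qquad P_i|q-q'|\le\|q-q'\|_{S_i}+Cr,\label{eq:good1}\\
P_i\,h\big(2\eta_j(q-q')\big)\le4\eta_j^2\|q-q'\|_{S_i}^2+C\eta_jr.\label{eq:good2}
\end{gather}
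We condition on such an outcome of Stage 1, and write $\E_{t-1}$ for the expectation given everything before round $t$.

\paragraph{Moments.} Let $a=(i,q)$ and $a'=(i,q')$ be leaves below a node $u$ at level $j\ge0$. Then $\|q-q'\|_{S_i}\le b:=4\cdot2^{-j}$, and so $|\Rh_a-\Rh_{a'}|\le b$ by (\ref{eq:est}). Hence $|X_t(a)-X_t(a')|\le|q-q'|(z_t^{(i)})+b$. By convexity of $h$, (\ref{eq:good2}) and $\eta_jb^2=16r$,
\[
\E_{t-1}h\big(\eta_j[X_t(a)-X_t(a')]\big)\le\tfrac12P_i\,h\big(2\eta_j(q-q')\big)+2\eta_j^2b^2\le\kappa_j:=C\eta_jr.
\]
The same bound holds at the root, since $|X_t(a)-X_t(a')|\le2$ and $\eta_{-1}=r/4$. For a child $c$ of $u$, let $y_{t,c}=\eta_j[X_t(c)-X_t(u)]$. This is a convex combination of such scaled differences, with coefficients fixed before round $t$. So $\E_{t-1}h(y_{t,c})\le\kappa_j$.

\paragraph{One node.} We use $e^y\le1+y+2y^2$ for $|y|\le2$, together with (\ref{eq:huber}). Summing over the children $c'$ of $u$,
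\[
\frac{p_t(c)}{p_{t+1}(c)}=\sum_{c'}p_t(c')\,e^{\clip(y_{t,c'})-\clip(y_{t,c})}\le\sum_{c'}p_t(c')\big[1+y_{t,c'}-y_{t,c}+5h(y_{t,c'})+5h(y_{t,c})\big].
\]
Since $\sum_{c'}p_t(c')y_{t,c'}=0$, the conditional mean of the left side is at most $\exp(10\kappa_j-\E_{t-1}y_{t,c})$. Thus
\[
\frac{p_1(c)}{p_{T+1}(c)}\exp\Big(\sum_{t\le T}\E_{t-1}y_{t,c}-10T\kappa_j\Big)
\]
is a supermartingale in $T$ that starts at one. Let $N_{j+1}$ be the number of nodes at level $j+1$. Then $p_1(c)/p_{n+1}(c)\ge1/N_{j+1}$. Moreover, $\ln N_{j+1}\le\ln m+Cn4^jr^2\le Cn\eta_jr$ by Lemma~\ref{lem:std}(a), (\ref{eq:good1}) and (\ref{eq:r}). By Markov's inequality and a union bound, with probability at least $1-\delta/3$, every edge $(u,c)$ satisfies
\[
\sum_{t\le n}\E_{t-1}y_{t,c}\le10n\kappa_j+2\ln N_{j+1}+\ln\frac{3(J+1)}\delta\le Cn\eta_jr.
\]

\paragraph{The whole game.} Divide by $\eta_j$ and add along the path from the root to a leaf $a$. This gives
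\begin{equation}\label{eq:qplayer}
\sum_t\big[R_a(w_t)-\Rh_a\big]\le\sum_t\sum_{a'}\pi_t(a')\big[R_{a'}(w_t)-\Rh_{a'}\big]+C(J+1)nr.
\end{equation}
Let $w^*$ minimize $\Phi$. The diameter of $\W$ is at most $2\sqrt2D$. By Assumption~\ref{a:risk}, (\ref{eq:regret}) and Azuma's inequality, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:wplayer}
\sum_t\sum_{a'}\pi_t(a')\big[R_{a'}(w_t)-R_{a'}(w^*)\big]\le\sum_t\langle\E_{t-1}g_t,w_t-w^*\rangle\le CDG\sqrt{n\ln(3/\delta)}.
\end{equation}
Combine (\ref{eq:qplayer}) and (\ref{eq:wplayer}), and use the convexity of $R_a$ and $J+1\le C\ln n$. For every leaf,
\[
R_a(\bar w)-R_a^*\le\Phi(w^*)+2\Delta+Cr\ln n+CDG\sqrt{\ln(3/\delta)/n}.
\]
Every target is within $2^{-J}\le r$ of a leaf with the same source. By (\ref{eq:good1}), their risks differ by at most $Cr$ on all of $\W$, so the bound extends to all targets. For DRO, replace both $\Rh_a$ and $R_a^*$ by zero throughout.\qed

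\subsection{Proof of Theorem~\ref{thm:risk}}
Fix a source and drop its index. The number of pairs of a script and a round is at most $e^k(2n^2+1)^kn\le n^{4k}$, and $n^{4k}e^{-H}=\delta/(8m)$. For a script and $u\in\W$, let $L_t^u(z)=\langle\nabla\ell(v_t;z),v_t-u\rangle$. We first show that each of the following four events fails with probability at most $\delta/(8m)$.
\begin{enumerate}
\item[(E1)] For all $q,q'\in\Q$, $P|q-q'|\le\|q-q'\|_U+Cr$.
\item[(E2)] For all $v\in\M$ and $q\in\Q$, $|(P-P_S)[q\ell(v)]|\le C(r+\sqrt{H/n})$.
\item[(E3)] For all scripts, $T\le n$ and $u\in\W$, $\sum_{t\le T}\big(P[\bar qL_t^u]-\bar q(z_t)L_t^u(z_t)\big)\le11DG\sqrt{nH}$.
\item[(E4)] For all scripts, $t\le n$ and $u\in\W$: if $|L_t^u|\le\tau$ on the whole pool, then $P(|L_t^u|-\tau)_+\le CDG\sqrt{H/n}$.
\end{enumerate}
Events (E1) and (E2) follow from Lemma~\ref{lem:std}(b), since $\M$ is independent of $S$.

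For (E3), condition on $U$ and the pool, and fix a script and $T$. Then $v_t$ depends only on $z_1,\ldots,z_{t-1}$. So $d_t=P[\bar q\nabla\ell(v_t)]-\bar q(z_t)\nabla\ell(v_t;z_t)$ is a martingale difference with $\|d_t\|_*\le2G$. Following \citet{nemirovski09}, let $u_t$ be the iterates of mirror descent on the vectors $d_t/2$. By (\ref{eq:regret}), $\sum_{t\le T}\langle d_t,u_t-u\rangle\le2DG\sqrt{2n}$ for all $u$. By Azuma's inequality, $\sum_{t\le T}\langle d_t,v_t-u_t\rangle\le8DG\sqrt{nH}$ with probability at least $1-e^{-H}$. Add these and take a union bound.

For (E4), fix a script and $t$. Condition on $U$, on the stream, and on the pool points named in the script. Then $v_t$ is fixed, and at least $n/2$ pool points remain i.i.d. The functions $L_t^u$, $u\in\W$, are bounded by $2\sqrt2DG$. Their Rademacher complexity is at most $CDG/\sqrt n$, by (\ref{eq:regret}) applied to the randomly signed gradients. Apply Lemma~\ref{lem:std}(b) to the remaining points with $\psi(y)=(|y|-\tau)_+$, and take a union bound.

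Now assume (E1)--(E4) and fix $q\in\Q$. Let $u$ minimize $R_q$, and let $\bar q\in\CC$ satisfy $\|q-\bar q\|_U\le\gamma$. We construct a script for $\bar q$ while executing it. In round $t$, as long as some pool point has $|\langle\nabla\ell(v;z_j'),v-u\rangle|>\tau$ at the current $v$, we append and apply the correction $(t,j,s)$, where $s$ is the sign of this inner product. We stop as soon as $k$ corrections have been made or round $n$ is complete. Let $l$ be the number of corrections and $T$ the number of completed rounds.

By (\ref{eq:md}), each correction decreases $B(u,v)$ by at least $\tau^2/(2G^2)=18D^2/k$. Applying (\ref{eq:md}) also to the stream steps,
\[
\frac{18D^2l}k+\eta\sum_{t\le T}\bar q(z_t)L_t^u(z_t)\le D^2+\frac{n\eta^2G^2}2.
\]
With (E3) and the value of $\eta$, this yields
\begin{equation}\label{eq:potential}
\frac{18D^2l}k+\eta\sum_{t\le T}P[\bar qL_t^u]\le13D^2.
\end{equation}

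Let $\epsilon=\min_{v\in\M}R_q(v)-R_q^*$. By Assumption~\ref{a:risk}, $P[qL_t^u]\ge R_q(v_t)-R_q(u)\ge\epsilon$. For $t\le T$, the construction ensures $|L_t^u|\le\tau$ on the pool. By (E1) and (E4),
\[
P[\bar qL_t^u]\ge\epsilon-\tau P|q-\bar q|-P(|L_t^u|-\tau)_+\ge\epsilon-\epsilon_0,\qquad\epsilon_0=\tau(\gamma+Cr)+CDG\sqrt{H/n}.
\]
If $\epsilon>\epsilon_0$, then (\ref{eq:potential}) forces $l<k$, hence $T=n$, and then $\eta n(\epsilon-\epsilon_0)\le13D^2$. In either case $\epsilon\le\epsilon_0+13DG\sqrt{H/n}$. By (E2), $|\Rh_q-R_q^*|\le\epsilon+C(r+\sqrt{H/n})$. The theorem follows from $\sqrt{H/n}\le C(r+\sqrt{k\ln n/n})$ and a union bound over the sources.\qed

\subsection{Proof of Corollary~\ref{cor:risk}}
Since $r\le1$ and $n\ge16$, we have $k\le n/2$. By Lemma~\ref{lem:std}(a), a maximal separated subset of $\Q_i$ at scale $C\,\GG(\Q_i;U_i)\sqrt{n/k}$ has at most $e^k$ elements. We take it as $\CC_i$. By Lemma~\ref{lem:std}(c), $\gamma\le Cr\sqrt{n/k}$ with probability at least $1-\delta$. Both $\gamma/\sqrt k$ and $\sqrt{k/n}$ are then at most $Cr^{1/3}n^{-1/6}$. Apply Theorems~\ref{thm:game} and \ref{thm:risk}.\qed

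\subsection{Proof of Theorem~\ref{thm:lower}}
Each construction has a null source and $M$ alternatives. Their likelihood ratios $\Lambda_a$ satisfy, under the null, $\E\Lambda_a\Lambda_b=1$ for $a\ne b$ and $\E\Lambda_a^2\le e^{\kappa}$. For $n$ samples, the $\chi^2$-divergence of the uniform mixture of the alternatives from the null is then at most $e^{n\kappa}/M$. If
\begin{equation}\label{eq:test}
M\ge4e^{n\kappa},
\end{equation}
the total variation distance is at most $1/4$. Every test then errs with probability at least $3/8$ under one of the sources. It remains to turn an accurate model into a test.

\subsubsection{Convex Losses}
Let $M=\lceil4e^{nr^2}\rceil$ and $\theta=r/4$. Let $z=(x,y)$, with $x$ uniform on $\{\pm1\}^M$ and $y\in\{\pm1\}$. Take $\W=[0,1]$, $\ell(w;z)=(1+yw)/2$, and $q_a(z)=(1+x_a)/8$ for $a\in[M]$. Since $nr^2\ge1$, we have $\GG_n\le\frac14\sqrt{2\ln(2M)/n}\le r$.

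Under the null, $\E[y\mid x]=\theta$. Under alternative $a$, $\E[y\mid x]=\theta(1-2x_a)$. Then $\Lambda_a=1-2\theta x_ay/(1+\theta y)$. These ratios are uncorrelated under the null, and $\E\Lambda_a^2=1+4\theta^2/(1-\theta^2)\le e^{r^2}$. So (\ref{eq:test}) holds.

Every risk has slope $\theta/16$, except that $R_a$ has slope $-\theta/16$ under alternative $a$. Hence $\Phi(w)=\theta w/16$ under the null, and $\Phi(w)=\theta\max\{w,1-w\}/16$ under each alternative. Whenever the test that declares the null for $\hat w\le1/4$ errs, $\epsilon_\Phi(\hat w)\ge\theta/64$. This proves (a).

\subsubsection{Convex Risks}
If $r>n^{-1/4}$, then $r\ge r^{1/3}n^{-1/6}$ and (a) suffices. So let $r\le n^{-1/4}$, and put $d=\lceil64(rn)^{2/3}\rceil$. Then $d\ge\max\{64,nr^2\}$.

\paragraph{The weights.} Let $x$ be uniform on the unit sphere of $\mathbb R^d$. For unit vectors $u$, let $q_u(z)=(1+\lambda\sgn\langle u,x\rangle)/2$. Homogeneous halfspaces have VC dimension $d$. By Dudley's bound \citep[Chapter 8]{vershynin18}, $\GG_n\le1/(2\sqrt n)+C_1\lambda\sqrt{d/n}$ for an absolute constant $C_1\ge1$. We take $\lambda=r\sqrt{n/d}/(2C_1)\le1/2$, so that $\GG_n\le r$. By rotational symmetry,
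\begin{equation}\label{eq:tilt}
\E q_u=\tfrac12,\qquad\E[q_ux]=\tfrac\beta2u,\qquad\beta=\lambda\,\E|x_1|.
\end{equation}
Since $(3d)^{-1/2}\le\E|x_1|\le d^{-1/2}$, we have $\beta\ge r^{1/3}n^{-1/6}/C$ and $n\beta^2\le d/64^3$.

\paragraph{The domain and the loss.} Let $M=\lfloor e^{(d-1)/16}\rfloor$. By Hoeffding's inequality for random sign vectors, there are unit vectors $c_1,\ldots,c_M$, orthogonal to the last basis vector $e_d$, with $|\langle c_a,c_b\rangle|\le1/2$ for $a\ne b$. Define
\[
\W=\mathrm{conv}\{\pm c_1,\ldots,\pm c_M,\,2e_d\},\qquad f_a(w)=\big(|\langle c_a,w\rangle|-0.9\big)_+.
\]
The projection of $\W$ onto $e_d^\perp$ lies in the unit ball, and $\|c_a\pm c_b\|_2\le\sqrt3<1.8$. So each $w\in\W$ has $|\langle c_a,w\rangle|\ge0.9$ for at most one $a$. Let $z=(x,y)$, where $y\in\{\pm1\}^M$ has independent coordinates and is independent of $x$. Set
\[
\ell(w;z)=\frac12+\frac16\Big(\langle x,w\rangle+\sum_{a=1}^My_af_a(w)\Big),
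\]
and define $\nabla\ell$ using a fixed subgradient of each $f_a$. Then $0\le\ell\le1$, $G\le1/3$ and $D^2=2$.

Under the null, $\E y_b=\beta$ for all $b$. Alternative $a$ differs only in that $\E y_a=0$. The ratios $\Lambda_a=1/(1+\beta y_a)$ are independent under the null, and $\E\Lambda_a^2=1/(1-\beta^2)\le e^{2\beta^2}$. As $d\ge64$ and $n\beta^2\le d/64^3$, (\ref{eq:test}) holds.

Let $f=\sum_bf_b$ under the null, and $f=\sum_{b\ne a}f_b$ under alternative $a$. By (\ref{eq:tilt}), the risk for $q_u$ is $\frac14+\frac\beta{12}(\langle u,w\rangle+f(w))$. It is convex, so Assumption~\ref{a:risk} holds. Taking the supremum over $u$,
\[
\Phi(w)=\frac\beta{12}\Psi(w),\qquad\Psi(w)=\max_{v\in\W}\big\{\|w-v\|_2+f(w)-f(v)\big\}.
\]

\paragraph{Under alternative $a$.} Here $f(\pm c_a)=0$, so
\[
\Psi(w)\ge\max_\pm\|w\mp c_a\|_2\ge\sqrt{1+\langle w,e_d\rangle^2}.
\]
The point $0.75e_d$ is at distance $1.25$ from every vertex of $\W$, and $f$ vanishes there. So $\min\Psi\le1.25$. If $\langle w,e_d\rangle>0.76$, then $\Psi(w)-\min\Psi\ge0.006$.

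\paragraph{Under the null.} Taking $v=2e_d$ gives $\Psi(w)\ge2-\langle w,e_d\rangle$. We claim that $\Psi(0.775e_d)\le1.225$. Write any $v\in\W$ as $(1-\alpha)v'+2\alpha e_d$, with $\alpha\in[0,1]$ and $v'\in\mathrm{conv}\{\pm c_b\}$, and let $t=\max_b|\langle c_b,v\rangle|$. Then $\|(1-\alpha)v'\|_2^2=(1-\alpha)\langle v',v\rangle\le(1-\alpha)t$. Since $0.9+0.775^2=1.225^2$,
\[
\|v-0.775e_d\|_2^2\le(1-\alpha)(t+0.775^2)+\alpha\cdot1.225^2\le1.225^2+(t-0.9)_+\le\big(1.225+f(v)\big)^2.
\]
This proves the claim. If $\langle w,e_d\rangle\le0.76$, then $\Psi(w)-\min\Psi\ge0.015$.

Whenever the test that declares the null for $\langle\hat w,e_d\rangle\le0.76$ errs, $\epsilon_\Phi(\hat w)\ge\beta/2000$. This proves (b).

For linear weights, take $d=\lceil64n^{1/3}\rceil$, $x$ uniform on $\{\pm e_1,\ldots,\pm e_d\}$, and $q_u=(1+\langle u,x\rangle)/2$ with $\|u\|_2\le1$. Then $\GG_n\le n^{-1/2}$, the first two identities in (\ref{eq:tilt}) hold with $\beta=1/d$, and $n\beta^2\le d/64^3$. The rest of the argument is unchanged.\qed

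\section{Conclusion and Future Work}
We have found the dimension-free minimax rates of MERO over families of Gaussian complexity $r$. For convex losses, the minimal risks of all the targets can be estimated simultaneously at rate $\Ot(r)$, and MERO has the same guarantee as DRO. For convex risks, the unknown minimal risks have a price, and the rate becomes $r+r^{1/3}n^{-1/6}$.

These results concern sample complexity. Our algorithms enumerate nets and scripts, which can take exponential time, and it is open whether optimization oracles can replace the enumeration. The lower bounds are worst-case over families of a given complexity, and they match the upper bounds only up to logarithms and for constant $DG$. The sharp dependence on the size of the likelihood ratios is also open. Finally, our upper bounds say nothing about families whose Gaussian complexity does not vanish, such as full divergence balls.

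\appendix
\section{Supporting Lemmas}

\subsection{Proof of Lemma~\ref{lem:ent}}
For a cell $A$ of $\F$, let $p_A$ be its probability and $f_A$ the value of $f$ on it. The squared coefficients of the Rademacher sum $N_\sigma f_A$ add up to at most $\|f_A\|_{\Pb}^2/n$. For $\lambda\in\mathbb R$, the variable
\[
Y_A=\lambda N_\sigma f_A-\frac{\lambda^2}{2n}\|f_A\|_{\Pb}^2
\]
therefore satisfies $\E e^{Y_A}\le1$. If $A(\sigma)$ is the cell that contains $\sigma$, then
\[
\E\big[p_{A(\sigma)}e^{Y_{A(\sigma)}}\big]\le\sum_Ap_A\,\E e^{Y_A}\le1.
\]
By Jensen's inequality, $\E Y_{A(\sigma)}\le\E\ln(1/p_{A(\sigma)})=\Ent(\F)$. That is,
\[
\lambda\,\E N_\sigma f-\frac{\lambda^2}{2n}\,\E\|f\|_{\Pb}^2\le\Ent(\F).
\]
Maximizing over $\lambda$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:pin}}
We describe one refinement step. On a cell $A$ of the current partition $\F$, let $g_A$ attain the largest conditional variance $s_A^2$ in the definition of $s(\F)$. If $s_A>0$, split $A$ according to the integer $Y$ nearest to $\langle g_A,v-\E[v\mid A]\rangle/s_A$. Call the new partition $\F^+$.

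We have $\E[|Y|\mid A]\le3/2$. Comparing with the distribution $2^{-|y|}/3$ on the integers shows that the conditional entropy of $Y$ is at most $\ln3+\frac32\ln2<3$. So $\Ent(\F^+)\le\Ent(\F)+3$.

On each new cell, $\langle g_A,v\rangle$ lies in an interval of length $s_A$, so its variance is at most $s_A^2/4$. Write $\bar v=\E[v\mid\F]$ and $\bar v^+=\E[v\mid\F^+]$. The law of total variance and the strong convexity of $B(\cdot,o)$ give
\[
\tfrac34\,s(\F)\le G^2\,\E\|\bar v^+-\bar v\|^2\le2G^2\big(\E B(\bar v^+,o)-\E B(\bar v,o)\big).
\]
Perform $T$ such steps. The right sides telescope to at most $2D^2G^2$. Hence one of the first $T$ partitions satisfies $s\le8D^2G^2/(3T)$, and its entropy is at most $\Ent(\F)+3T$.\qed

\end{document}
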